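\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\bm{\mathcal H}}
\newcommand{\VV}{{\bm V}}
\newcommand{\MM}{{\bm M}}
\newcommand{\WW}{{\bm W}}
\newcommand{\FF}{{\bm F}}
\newcommand{\PP}{{\bm P}}
\newcommand{\Ss}{{\bm S}}
\newcommand{\ZZ}{{\bm Z}}
\newcommand{\z}{{\bm z}}
\newcommand{\y}{{\bm y}}
\newcommand{\h}{{\bm h}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\fix}{Fix}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}

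\title[Primal-dual splitting with critical preconditioners]
{A short convergence proof for primal-dual splitting with critical
preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brice\~no-Arias and Rold\'an proved a convergence theorem for the relaxed
primal-dual algorithm with critical preconditioners: the projections of the
iterates onto the range of a positive semidefinite operator $\VV$ converge
weakly, and one unrelaxed step from the limit gives a solution. We give a
short, self-contained proof of this theorem under its original hypotheses.
The proof follows the images of the iterates under $\VV$ and tests a single
inequality at three points. It quotes no convergence theorem, and it needs no
auxiliary Hilbert space, no factorization of $\VV$, no Lipschitz estimate, and
no maximality of the primal-dual operator. The convergence of
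Douglas--Rachford splitting is read off from one coordinate. An example shows
that the iterates themselves can be unbounded.
\end{abstract}

\maketitle

\section{Introduction}

This note deals with relaxed primal-dual splitting, on the boundary of its
step-size condition, applied to the problem below.

\begin{pro}\label{prob}
Given real Hilbert spaces $\H$ and $\G$, maximally monotone operators
$A\colon\H\to2^{\H}$ and $B\colon\G\to2^{\G}$, and a bounded linear operator
$L\colon\H\to\G$, find a point of
\begin{equation}
\ZZ=\{(x,u)\in\H\times\G \mid 0\in Ax+L^*u,\ 0\in B^{-1}u-Lx\},
\end{equation}
under the assumption that $\ZZ\neq\varnothing$.
\end{pro}

Every $(x,u)\in\ZZ$ satisfies $0\in Ax+L^*BLx$. If $A$ and $B$ are the
subdifferentials of convex functions $f$ and $g$, then $x$ minimizes
$f+g\circ L$ and $u$ solves the dual problem.

The primal-dual method of \cite{cp,condat,vu}, with preconditioners as in
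\cite{combvu}, starts from $(x_0,u_0)\in\H\times\G$ and computes
\begin{equation}\label{e:alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
p_{n+1}=J_{\Upsilon A}(x_n-\Upsilon L^*u_n)\\
q_{n+1}=J_{\Sigma B^{-1}}\big(u_n+\Sigma L(2p_{n+1}-x_n)\big)\\
(x_{n+1},u_{n+1})=(1-\lambda_n)(x_n,u_n)+\lambda_n(p_{n+1},q_{n+1}).
\end{array}\right.
\end{equation}
Here $\Upsilon\colon\H\to\H$ and $\Sigma\colon\G\to\G$ are bounded, linear,
self-adjoint, and strongly monotone. Following He and Yuan \cite{yuan}, one
views \eqref{e:alg} as a proximal point method in the variable
$\z_n=(x_n,u_n)$, with operator and metric given by
\begin{equation}\label{e:MV}
\MM(x,u)=(Ax+L^*u)\times(B^{-1}u-Lx),\qquad
\VV(x,u)=(\Upsilon^{-1}x-L^*u,\ \Sigma^{-1}u-Lx).
\end{equation}
If $\|\sqrt\Sigma L\sqrt\Upsilon\|<1$, then $\VV$ induces an equivalent norm
and the classical theory applies. In the critical case
$\|\sqrt\Sigma L\sqrt\Upsilon\|=1$ this fails, and $(\z_n)_{n\in\N}$ may have
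no weak cluster point at all (Example~\ref{ex}). Condat
\cite[Theorem~3.3]{condat} treated this case for finite dimensional
minimization. Brice\~no-Arias and Rold\'an \cite[Theorem~3.3]{BR} then treated
Problem~\ref{prob}, assuming that $\ran\VV$ is closed and that
$\sum_n\lambda_n(2-\lambda_n)=+\infty$. Their result is
Theorem~\ref{t:main} below.

We know of three routes to results of this type. The first is a change of
space. In \cite{BR}, one shows that $(\ran\VV,\scal{\cdot}{\VV\cdot})$ is
complete, factors the iteration through the projection onto this space, matches
the fixed points of the two iterations, and invokes the
Krasnosel'ski\u{\i}--Mann (KM) theorem. Bredies, Chenchene, Lorenz, and Naldi
\cite[Theorem~2.14]{BCLN} make a similar reduction through a factorization
$\VV=\bm C\bm C^*$; see \cite{alcantara,XZ} for versions under weaker
monotonicity assumptions. The second route, for scalar step-sizes, rewrites
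\eqref{e:alg} as Douglas--Rachford splitting on a larger space and invokes the
convergence of that method \cite{OV,tour}. The third and most direct route is
\cite[Theorem~2.9 and Corollary~2.10]{BCLN}. It repeats the KM estimates in the
seminorm of $\VV$ and transfers them to $((p_n,q_n))_{n\ge1}$. This sequence is
bounded because $(\VV+\MM)^{-1}$ is Lipschitz continuous, and its weak cluster
points are identified because $\MM$ is maximally monotone. That route also
gives the weak convergence of $((p_n,q_n))_{n\ge1}$, which is not part of
Theorem~\ref{t:main} and is not reproved here.

Each of these proofs has two layers: the KM argument, quoted or repeated, and a
construction which deals with the degeneracy of $\VV$. The first layer is
intrinsic, since the theorem contains the KM theorem
(Remark~\ref{r:main}\eqref{r:KM}). Our contribution is to remove the second.
We take weak limits only of $(\VV\z_n)_{n\in\N}$, in the original space. Such a
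limit has the form $\VV\y$, because a closed subspace is weakly closed. If $J$
denotes one unrelaxed step of \eqref{e:alg}, monotonicity tested at $\y$ gives
$\VV(\y-J\y)=\bm0$. This one equation contains both the fixed point assertion
and the solution assertion of the theorem. The complete proof is therefore
about as long as a proof of the KM theorem alone.

The individual estimates are not new. Inequality \eqref{e:key} and its first
two consequences are in \cite[Lemmas~2.6 and~2.8]{BCLN}; see also \cite{BS}.
They follow the usual proof of Groetsch's form of the KM theorem
\cite{groetsch}, \cite[Theorem~5.15]{BC}. Testing at a weak limit is the device
of Minty and Browder \cite{minty,browder}, and comparing two cluster points is
that of Opial \cite{opial}. For unrelaxed iterations, Valkonen
\cite[Proposition~2.6]{valkonen} states weak convergence in terms of
$\VV\z_n$, which he derives through $\sqrt{\VV}\z_n$ under boundedness and
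graph closedness hypotheses. Xue and Zhang \cite[Theorem~5.2]{XZ} do without
maximality by means of a demiclosedness principle for the projected map on
$\ran\VV$.

Section~\ref{s:prelim} fixes the notation and contains the whole limit
argument. Section~\ref{s:pd} applies it to \eqref{e:alg}, and
Section~\ref{s:DR} specializes the result to Douglas--Rachford splitting.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Notation and standard facts}

We use the terminology of \cite{BC}. Inner products are written
$\scal{\cdot}{\cdot}$, and a sequence converges weakly ($\weakly$) to a point
if its inner products with each fixed vector converge to those of that point.
A weak cluster point is the weak limit of a subsequence. The resolvent of a
set-valued operator $A$ is $J_A=(\id+A)^{-1}$. By Minty's theorem, the
resolvents in \eqref{e:alg} are single valued and everywhere defined
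\cite[Proposition~23.34]{BC}, so the algorithm makes sense.

We use two facts on weak convergence in a Hilbert space. Closed subspaces are
weakly closed. A bounded sequence has a weak cluster point, and it converges
weakly if it has only one.

Let $\VV$ be a bounded, linear, self-adjoint, positive semidefinite operator on
a real Hilbert space $\HH$. Set $\scal{\y}{\z}_\VV=\scal{\y}{\VV\z}$ and
$\|\z\|_\VV=\scal{\z}{\z}_\VV^{1/2}$. The Cauchy--Schwarz inequality for this
semidefinite form gives
\begin{equation}\label{e:CS}
\|\VV\z\|=\sup_{\|\h\|\le1}\scal{\h}{\z}_\VV\le\|\VV\|^{1/2}\,\|\z\|_\VV.
\end{equation}
We write $\PP$ for the orthogonal projection onto
$\overline{\ran\VV}=(\ker\VV)^\perp$. Thus $\VV\PP=\VV$ and
$\ker\PP=\ker\VV$.

\subsection{Fixed points modulo the kernel of a linear operator}

In the next statement, $\FF$ stands for the identity minus the iteration map.

\begin{prop}\label{p:fix}
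Let $\VV$ be as above, and let $\FF\colon\HH\to\HH$ satisfy
\begin{equation}\label{e:key}
(\forall\z,\y\in\HH)\quad
\|\FF\z-\FF\y\|_\VV^2\le\scal{\FF\z-\FF\y}{\z-\y}_\VV.
\end{equation}
Suppose that $\Ss=\{\y\in\HH\mid\VV\FF\y=\bm0\}$ is non-empty. Let
$(\lambda_n)_{n\in\N}$ lie in $[0,2]$ with
$\sum_n\lambda_n(2-\lambda_n)=+\infty$, let $\z_0\in\HH$, and set
$\z_{n+1}=\z_n-\lambda_n\FF\z_n$ for every $n\in\N$.
\begin{enumerate}
\item\label{p:i} The sequence $(\VV\z_n)_{n\in\N}$ is bounded and
$\|\FF\z_n\|_\VV\to0$.
\item\label{p:ii} Suppose that the weak cluster points of $(\VV\z_n)_{n\in\N}$
lie in $\ran\VV$, as they do when $\ran\VV$ is closed. Then
$\VV\z_n\weakly\VV\hat\y$ for some $\hat\y\in\Ss$ such that
$\PP\hat\y=\hat\y$.
\end{enumerate}
\end{prop}

\begin{proof}
\eqref{p:i}: For every $\y\in\HH$, expanding
$\|(\z_n-\y)-\lambda_n(\FF\z_n-\FF\y)\|_\VV^2$ and using \eqref{e:key} gives
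\begin{equation}\label{e:step}
\|\z_{n+1}-\y+\lambda_n\FF\y\|_\VV^2
\le\|\z_n-\y\|_\VV^2-\lambda_n(2-\lambda_n)\|\FF\z_n-\FF\y\|_\VV^2.
\end{equation}

\emph{Test at the next iterate.} For $\y=\z_{n+1}$, \eqref{e:step} yields
$\lambda_n\|\FF\z_{n+1}\|_\VV\le\lambda_n\|\FF\z_n\|_\VV$. Since
$\z_{n+1}=\z_n$ when $\lambda_n=0$, the sequence $(\|\FF\z_n\|_\VV)_{n\in\N}$
is nonincreasing.

\emph{Test at a point of $\Ss$.} For $\y\in\Ss$, the vector $\FF\y\in\ker\VV$
drops out of \eqref{e:step}. Hence
\begin{equation}\label{e:fejer}
(\forall\y\in\Ss)\quad(\|\z_n-\y\|_\VV)_{n\in\N}\ \text{converges},
\end{equation}
and $\sum_n\lambda_n(2-\lambda_n)\|\FF\z_n\|_\VV^2<+\infty$. The limit of
$\|\FF\z_n\|_\VV$ must therefore be $0$. By \eqref{e:fejer},
$(\|\z_n\|_\VV)_{n\in\N}$ is bounded, and by \eqref{e:CS} so is
$(\VV\z_n)_{n\in\N}$.

\eqref{p:ii}: \emph{Test at a cluster point.} Let $\y\in\HH$ be any point such
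that $\VV\z_n\weakly\VV\y$ along a subsequence. Along that subsequence,
\eqref{e:key} gives
\[
\|\FF\z_n-\FF\y\|_\VV^2
\le\|\FF\z_n\|_\VV\,\|\z_n-\y\|_\VV-\scal{\FF\y}{\VV\z_n-\VV\y}\to0.
\]
The left-hand side tends to $\|\FF\y\|_\VV^2$, so $\y\in\Ss$ by \eqref{e:CS}.

Now let $\VV\y$ and $\VV\y'$ be two weak cluster points. Then $\y,\y'\in\Ss$,
so \eqref{e:fejer} shows that
\[
2\scal{\y'-\y}{\VV\z_n}
=\|\z_n-\y\|_\VV^2-\|\z_n-\y'\|_\VV^2+\|\y'\|_\VV^2-\|\y\|_\VV^2
\]
converges. Its limits along the two subsequences agree, that is,
$\|\y'-\y\|_\VV^2=0$, and $\VV\y'=\VV\y$ by \eqref{e:CS}. The bounded sequence
$(\VV\z_n)_{n\in\N}$ thus converges weakly to some $\VV\y$. Set
$\hat\y=\PP\y$. Then $\VV\hat\y=\VV\y$, and the last test gives
$\hat\y\in\Ss$.
\end{proof}

\section{Application to the primal-dual algorithm}\label{s:pd}

From now on $\HH=\H\oplus\G$, and $\MM$ and $\VV$ are given by \eqref{e:MV}.
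The set of zeros of $\MM$ is $\ZZ$. The operator $\MM$ is monotone, because $A$
and $B^{-1}$ are monotone and $(x,u)\mapsto(L^*u,-Lx)$ is skew. As in
\cite{BR}, put $\WW\z=\{\y\in\HH\mid\VV\y\in\MM\z\}$.

\begin{teo}[{Brice\~no-Arias and Rold\'an \cite[Theorem~3.3]{BR}}]
\label{t:main}
Consider Problem~\ref{prob} and the iteration \eqref{e:alg}. Assume that
$\|\sqrt\Sigma L\sqrt\Upsilon\|\le1$, that $\ran\VV$ is closed, and that
$(\lambda_n)_{n\in\N}$ lies in $[0,2]$ with
$\sum_n\lambda_n(2-\lambda_n)=+\infty$. Let $\PP$ be the orthogonal projection
onto $\ran\VV$. Then $(\PP(x_n,u_n))_{n\in\N}$ has a weak limit
$(\hat y,\hat v)$ in $(\ran\VV,\scal{\cdot}{\cdot}_\VV)$, and this limit
belongs to $\fix(\PP\circ J_\WW)$. Furthermore, the pair
\begin{equation}\label{e:sol}
\hat x=J_{\Upsilon A}(\hat y-\Upsilon L^*\hat v),\qquad
\hat u=J_{\Sigma B^{-1}}\big(\hat v+\Sigma L(2\hat x-\hat y)\big)
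\end{equation}
solves Problem~\ref{prob}.
\end{teo}

\begin{proof}
The operator $\VV$ is bounded and self-adjoint. It is positive semidefinite
since, writing $\z=(\sqrt\Upsilon a,\sqrt\Sigma b)$,
\[
\scal{\z}{\VV\z}=\|a\|^2+\|b\|^2-2\scal{\sqrt\Sigma L\sqrt\Upsilon a}{b}
\ge(\|a\|-\|b\|)^2.
\]
By the definitions of $\WW$, $\VV$, and $\MM$,
\begin{align}
(p,q)\in J_\WW(x,u)
&\iff\VV(x-p,u-q)\in\MM(p,q)\label{e:J1}\\
&\iff\Upsilon^{-1}(x-p)-L^*u\in Ap\ \text{ and }\
\Sigma^{-1}(u-q)+L(2p-x)\in B^{-1}q\label{e:J2}\\
&\iff p=J_{\Upsilon A}(x-\Upsilon L^*u)\ \text{ and }\
q=J_{\Sigma B^{-1}}\big(u+\Sigma L(2p-x)\big).\label{e:J3}
\end{align}
So $J_\WW$ is a single valued map on $\HH$. With $\FF=\id-J_\WW$ and
$\z_n=(x_n,u_n)$, the iteration \eqref{e:alg} reads
$\z_{n+1}=\z_n-\lambda_n\FF\z_n$. By \eqref{e:J1}, $\FF$ vanishes on
$\ZZ\neq\varnothing$ and
\begin{equation}\label{e:graph}
(\forall\z\in\HH)\quad\VV\FF\z\in\MM(J_\WW\z).
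\end{equation}
Since $\MM$ is monotone, for all $\z,\y\in\HH$,
\[
0\le\scal{J_\WW\z-J_\WW\y}{\VV\FF\z-\VV\FF\y}
=\scal{\z-\y}{\FF\z-\FF\y}_\VV-\|\FF\z-\FF\y\|_\VV^2,
\]
which is \eqref{e:key}. Proposition~\ref{p:fix} now provides
$\hat\y=(\hat y,\hat v)\in\ran\VV$ such that
\begin{equation}\label{e:concl}
\VV\z_n\weakly\VV\hat\y\qquad\text{and}\qquad\VV\FF\hat\y=\bm0.
\end{equation}
The first relation gives
$\scal{\h}{\PP\z_n-\hat\y}_\VV=\scal{\h}{\VV\z_n-\VV\hat\y}\to0$ for every
$\h$, which is the asserted weak convergence. The second gives
$\PP\FF\hat\y=\bm0$, that is, $\PP J_\WW\hat\y=\hat\y$. By \eqref{e:graph} it
also gives $\bm0\in\MM(J_\WW\hat\y)$, and $J_\WW\hat\y$ is the pair
\eqref{e:sol} by \eqref{e:J3}.
\end{proof}

\begin{rem}\label{r:main}\leavevmode
\begin{enumerate}
\item\label{r:KM} For $\G=\{0\}$ and $\Upsilon=\id$, \eqref{e:alg} becomes
$x_{n+1}=(1-\lambda_n)x_n+\lambda_nJ_Ax_n$. Every firmly nonexpansive map on
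$\H$ is the resolvent of a maximally monotone operator
\cite[Corollary~23.9]{BC}. Hence Theorem~\ref{t:main} contains the KM theorem
for such maps, and this is why we do not quote that theorem.

\item The range of $\VV$ need not be closed \cite[Section~6]{BMSW}. In that
case the theorem remains true with $\overline{\ran\VV}$ in place of $\ran\VV$,
weak convergence being tested with $\scal{\cdot}{\cdot}_\VV$. This can be
deduced from \cite[Lemma~2.8 and Corollary~2.10]{BCLN}. It also follows from
the proof above, once we check the hypothesis of
Proposition~\ref{p:fix}\eqref{p:ii} with the boundedness argument of that
paper. Since $(\VV\z_n)_{n\in\N}$ is bounded, so are
$(x_n-\Upsilon L^*u_n)_{n\in\N}$ and $(u_n-\Sigma Lx_n)_{n\in\N}$. The two
resolvents in \eqref{e:J3} are Lipschitz continuous
\cite[Proposition~23.34]{BC}, so $(J_\WW\z_n)_{n\in\N}$ is bounded. As
$\VV\z_n-\VV J_\WW\z_n=\VV\FF\z_n\to\bm0$, each weak cluster point of
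$(\VV\z_n)_{n\in\N}$ is the image under $\VV$ of a weak cluster point of
$(J_\WW\z_n)_{n\in\N}$.
\end{enumerate}
\end{rem}

When $0<\inf_n\lambda_n\le\sup_n\lambda_n<2$, the iterates $\z_n$ themselves
converge weakly \cite[Corollary~2.10]{BCLN}. Under the hypotheses of
Theorem~\ref{t:main} they can tend to infinity, so no proof can rely on their
cluster points.

\begin{ejem}\label{ex}
Let $\H=\G=\R$, $A=B^{-1}=0$, and $L=\Upsilon=\Sigma=1$. Then
$\ZZ=\{(0,0)\}$ and $J_\WW(x,u)=(x-u,x-u)$. Take $(x_0,u_0)=(1,0)$ and
$\lambda_n=1+\sqrt{(n+1)/(n+2)}$, so that $\lambda_n(2-\lambda_n)=1/(n+2)$ is
not summable. With $w_n=x_n-u_n$, the iteration reads
\[
w_{n+1}=(1-\lambda_n)w_n,\qquad u_{n+1}=(1-\lambda_n)u_n+\lambda_nw_n.
\]
Hence $w_n=(-1)^n/\sqrt{n+1}$ and
\[
\frac{u_{n+1}}{w_{n+1}}=\frac{u_n}{w_n}-\frac{\lambda_n}{\lambda_n-1}
\le\frac{u_n}{w_n}-2.
\]
Thus $|u_n|\ge2n/\sqrt{n+1}\to+\infty$, whereas $\VV\z_n=(w_n,-w_n)\to\bm0$.
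\end{ejem}

\subsection{The Douglas--Rachford case}\label{s:DR}

For $L=\id$ and $\Sigma=\Upsilon^{-1}$, the sequence which governs
Douglas--Rachford splitting \cite{LM,EB} is, up to sign, the second coordinate
of $\VV\z_n$. So \eqref{e:concl} also gives a short proof of
\cite[Proposition~3.5]{BR}. Set
$G=J_{\Upsilon B}\circ(2J_{\Upsilon A}-\id)+\id-J_{\Upsilon A}$.

\begin{prop}\label{p:DR}
Consider Problem~\ref{prob} and \eqref{e:alg} with $\G=\H$, $L=\id$,
$\Sigma=\Upsilon^{-1}$, and $(\lambda_n)_{n\in\N}$ as in Theorem~\ref{t:main}.
Then $w_n=x_n-\Upsilon u_n$ satisfies
$w_{n+1}=(1-\lambda_n)w_n+\lambda_nGw_n$ and converges weakly to some
$\hat w\in\fix G$. Furthermore,
$\big(J_{\Upsilon A}\hat w,\Upsilon^{-1}(J_{\Upsilon A}\hat w-\hat w)\big)
\in\ZZ$.
\end{prop}

\begin{proof}
Put $\Lambda(x,u)=x-\Upsilon u$. Then
$\VV\z=(\Upsilon^{-1}\Lambda\z,-\Lambda\z)$, so
$\ran\VV=\{(\Upsilon^{-1}w,-w)\mid w\in\H\}$ is closed. Let $w=\Lambda\z$ and
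$(p,q)=J_\WW\z$. By \eqref{e:J2}, $p=J_{\Upsilon A}w$ and
$q\in B(2p-w-\Upsilon q)$. The latter means that
$2p-w-\Upsilon q=J_{\Upsilon B}(2p-w)$, whence $p-\Upsilon q=Gw$. Thus
$\Lambda J_\WW=G\Lambda$, which gives the recurrence.

The second coordinates in \eqref{e:concl} show that
$w_n\weakly\hat w:=\Lambda\hat\y$ and that $\Lambda J_\WW\hat\y=\hat w$, that
is, $G\hat w=\hat w$. Finally, the solution $(\hat x,\hat u)=J_\WW\hat\y$
satisfies $\hat x=J_{\Upsilon A}\hat w$ and $\hat x-\Upsilon\hat u=\hat w$.
\end{proof}

\end{document}
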